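# How Many Landmarks Reveal a Client's Data in Federated t-SNE and UMAP?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated t-SNE and UMAP visualize distributed data through landmarks that a server learns by minimizing a Gaussian maximum mean discrepancy (MMD). Clients keep their data and upload gradients at the landmarks. This work asks how many landmarks it takes for those gradients to determine the data. For $n$ points in $\mathbb R^m$, the exact number for almost every dataset is $n+1$, and the landmarks produced by the algorithm itself suffice. To determine *every* dataset, a parameter count suggests about $2n$ landmarks, while the finite witness theorem gives $2mn+1$. We prove that the answer is $\Theta(n+m\sqrt n)$, with absolute constants. The lower bound holds for every choice of landmarks and the upper bound for almost every choice. The main step is a theorem on signed Gaussian mixtures: one with $t$ components cannot be critical at more than $6t+4m\sqrt t+5m$ generic points.

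## 1 Introduction

Federated methods are meant to analyze data that cannot leave their owners. Qiao, Ma, and Fan (2024) brought t-SNE and UMAP into this setting through federated distribution learning (FedDL). A server maintains artificial points, called landmarks, and each client reports the gradient of the MMD between its data and the landmarks. The authors note that these messages may leak information, and they offer noisy variants as a precaution. They do not determine how much the noiseless messages reveal.

Each landmark elicits $m$ numbers, and a dataset has $mn$ coordinates. One might therefore expect about $n$ landmarks to identify a typical dataset and about $2n$ to distinguish all datasets. The first expectation is right. The second fails by an unbounded factor when $m\gg\sqrt n$, a common regime in high-dimensional visualization. The distinction matters because structured datasets, such as those on a submanifold, can lie in the null set that a statement about typical data ignores.

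Our contributions are as follows.

- We show that $n+1$ landmarks are necessary and sufficient to determine almost every dataset.
- We show that $\Theta(n+m\sqrt n)$ landmarks are necessary and sufficient to determine every dataset, for all $m\ge1$ and $n\ge2$. This is the main result.
- We find, up to an absolute constant, how many generic points can be critical points of one signed Gaussian mixture.
- We give the number of FedDL rounds after which a server that follows the protocol holds enough information to identify a client's data.

## 2 Related work

**Injective functions of multisets.** The closest result is the finite witness theorem of Amir et al. (2023), which extends work of Dym and Gortler (2022). If an analytic family of scalar measurements separates $n$-point multisets in $\mathbb R^m$, then $2mn+1$ generic members of the family already separate them. Applied to one directional derivative per landmark, it shows that $2mn+1$ landmarks suffice for our problem. It cannot use the other $m-1$ derivatives, because they are taken at the same point. This is the best previous bound we know, and we improve it by a factor of order $\min\{m,\sqrt n\}$.

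**Interpolation at double points.** Alexander and Hirschowitz (1995) determined when a polynomial of given degree can be singular at generic points. Most of their exceptional cases come from products of two polynomials that vanish at the points. Our lower bound borrows this idea. Their theorem has been applied to moment identifiability of Gaussian mixtures (Agostini, Améndola, and Ranestad 2019). It concerns a fixed linear space of functions, whereas our centers move and our equations are transcendental.

**Critical points of Gaussian mixtures.** Wang (2026) used the transcendence theorem of Ax (1971) to prove that a homoscedastic Gaussian mixture with positive weights has finitely many critical points. See Okuno (2026) and Améndola and Rodriguez (2026) for extensions. We also use Ax's method. If finiteness held for signed weights, a dimension count would show that $2n+1$ landmarks suffice. Signed mixtures, however, can be critical along whole hypersurfaces, and controlling such sets is our main task.

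**Discussion.** Leakage from neural network gradients is well documented (Zhu, Liu, and Han 2019), and reconstruction is provable for sufficiently wide networks (Wang, Lee, and Lei 2023). We know of no earlier identifiability threshold for MMD gradients.

## 3 Identifiability from MMD Gradients

### 3.1 Framework

Rescale the data so that the kernel is $k(x,y)=e^{-\|x-y\|^2/2}$. A *dataset* is a multiset $X=\{x_1,\dots,x_n\}\subset\mathbb R^m$. Put
$$u_X(y)=\sum_{i=1}^n k(x_i,y).$$
In FedDL, client $p\in\{1,\dots,P\}$ holds a dataset $X_p$ of size $n_p$. Its objective $f_p(Y)$ is the unbiased squared-MMD statistic between $X_p$ and $n_y\ge2$ landmarks $Y$. Column $j$ of $\nabla f_p(Y)$ is
$$-\frac{2}{n_pn_y}\nabla u_{X_p}(y_j)+\frac{2}{n_y(n_y-1)}\nabla u_Y(y_j).\tag{1}$$
The server knows the second term, and we assume that it knows $n_p$. An upload therefore reveals $\nabla u_{X_p}$ at the current landmarks.

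For any list $Y=(y_1,\dots,y_N)$, possibly collected over several rounds, define the *record*
$$G_Y(X)=\big(\nabla u_X(y_1),\dots,\nabla u_X(y_N)\big).$$
We say that $Y$ *determines* $X$ if no other dataset of the same size has the same record. "Almost every" refers to Lebesgue measure.

### 3.2 Almost every dataset

**Theorem 1 (Threshold for typical data).** *The landmarks $Y$ determine $X$ for almost every pair $(X,Y)$ if and only if $N\ge n+1$.*

The proof, which uses standard tools, is in Appendix A. The competing dataset is arbitrary and need not be close to $X$.

### 3.3 Every dataset

**Theorem 2 (Threshold for all data).** *Let $m\ge1$ and $n\ge2$.*

*(a) If $N<\max\{n,\ \lfloor m/2\rfloor\lfloor\sqrt{n/2}\rfloor\}$, then for every $Y$ there are two different datasets of size $n$ with the same record.*

*(b) If $N>12n+4m\sqrt{2n}+5m$, then almost every $Y$ determines all datasets of size $n$ simultaneously.*

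The proof is in Appendix B. The threshold thus lies between $\frac1{10}(n+m\sqrt n)$ and $12(n+m\sqrt n)$. In particular, designed landmarks beat random ones by at most a constant factor.

Part (b) follows from a statement about *signed mixtures*, meaning functions $u=\sum_{i=1}^t\beta_i k(a_i,\cdot)$ with arbitrary weights $\beta_i\in\mathbb R$ and centers $a_i\in\mathbb R^m$.

**Theorem 3 (Generic critical points of signed mixtures).** *Let $N>6t+4m\sqrt t+5m$. For almost every $(y_1,\dots,y_N)$, no nonzero signed mixture with at most $t$ components satisfies*
$$\nabla u(y_1)=\dots=\nabla u(y_N)=0.$$

By Theorem 2(a), this is sharp up to an absolute constant for $t\ge4$.

The proof is in Appendix C and runs as follows. Suppose that a mixture could follow the landmarks as they move. Even after its parameters are frozen, some landmark can still move in most directions while remaining critical. Ax's method then gives many rational linear relations among the terms of the mixture. A valuation argument turns these relations into vanishing subsums. We repeat that argument with fewer and fewer parameters frozen, until a single term has to vanish, which is impossible.

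## 4 Applications to FedDL

### 4.1 A server that follows the protocol

After the first round the landmarks depend on the data, so Theorem 1 does not apply directly. Consider FedDL with one local step per round and step size $\eta>0$:
$$Y^{s+1}=Y^s-\frac{\eta}{P}\sum_{p=1}^P\nabla f_p(Y^s).\tag{2}$$
In this case, uploading the updated landmarks is equivalent to uploading the gradient.

**Theorem 4 (Rounds until identification).** *Suppose that the clients other than $p$ together hold at least $n_p$ points. For all $\eta$ outside a countable set and almost every $(X_1,\dots,X_P,Y^0)$, the broadcasts and the uploads of client $p$ in the first*
$$S=\lfloor n_p/n_y\rfloor+1$$
*rounds determine $X_p$. With fewer than $n_p/n_y$ rounds, they almost never do.*

The proof is in Appendix D.

### 4.2 Secure aggregation

If only the sum of the uploads is revealed, the server sees the gradient of $\sum_p n_p^{-1}u_{X_p}$. This mixture has at most $n_x=\sum_p n_p$ components. Theorem 3 allows arbitrary weights, so we may apply it with $t=2n_x$. Hence $O(n_x+m\sqrt{n_x})$ generic landmarks determine the pooled set of data points, whatever that set is.

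### 4.3 The thresholds at the scale of MNIST

The experiments of Qiao, Ma, and Fan use $m=784$, $n_y=500$, and 40,000 points spread over ten clients. The table evaluates the bounds at $n=4000$. We ran no attack.

| Statement | Landmarks |
|---|---:|
| Exact threshold for almost every dataset (Theorem 1) | 4,001 |
| Parameter count $2n+1$ for every dataset (insufficient) | 8,001 |
| Necessary for every dataset (Theorem 2a) | 17,248 |
| Sufficient for every dataset (Theorem 2b) | 332,413 |
| Sufficient by the finite witness theorem | 6,272,001 |

At these sizes Theorem 4 gives nine rounds. For comparison, their reported metrics take about fifty epochs to converge.

## 5 Conclusion

Noiseless MMD gradients determine a typical dataset at $n+1$ landmarks and every dataset at $\Theta(n+m\sqrt n)$ landmarks. The distance matrices that Fed-tSNE and Fed-UMAP upload afterwards are not needed for this. The results concern uniqueness in exact arithmetic. They give neither an efficient reconstruction algorithm nor a stability bound, and they do not cover the variants with gradient noise. The optimal constants in Theorem 2 remain open.

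## References

- Agostini, D.; Améndola, C.; and Ranestad, K. 2019. Moment identifiability of homoscedastic Gaussian mixtures. arXiv:1905.05141.
- Alexander, J.; and Hirschowitz, A. 1995. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4.
- Améndola, C.; and Rodriguez, J. I. 2026. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.
- Amir, T.; Gortler, S. J.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*. arXiv:2306.06529.
- Ax, J. 1971. On Schanuel's conjectures. *Ann. of Math.* 93: 252–268.
- Dym, N.; and Gortler, S. J. 2022. Low dimensional invariant embeddings for universal geometric learning. arXiv preprint.
- Kirby, J. 2010. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42. arXiv:0810.4285.
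- Okuno, A. 2026. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.
- Qiao, D.; Ma, X.; and Fan, J. 2024. Federated t-SNE and UMAP for distributed data visualization. arXiv:2412.13495.
- Wang. 2026. Preprint on finiteness of the critical set of homoscedastic Gaussian mixtures, cited as described by Okuno (2026).
- Wang, Z.; Lee, J. D.; and Lei, Q. 2023. Reconstructing training data from model gradient, provably. *AISTATS*.
- Zhu, L.; Liu, Z.; and Han, S. 2019. Deep leakage from gradients. *NeurIPS*.

## Appendix A: Proof of Theorem 1

We use two standard facts throughout the appendices.

**(F1)** A nonzero analytic function on a connected open set has a null zero set. Hence an analytic map on such a set that is a submersion somewhere is a submersion almost everywhere, and it pulls null sets back to null sets.

**(F2)** Functions $q_i(\xi)e^{\mathrm i\xi\cdot a_i}$, with nonzero polynomials $q_i$ and distinct $a_i$, are linearly independent. By Fourier transformation, a signed mixture with distinct centers and nonzero weights is nonzero. In particular, $u_X=u_{X'}$ only if $X=X'$. A nonzero signed mixture tends to zero at infinity, so it is nonconstant and its critical set is null.

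Write $h(\xi)=\xi e^{-\|\xi\|^2/2}$, so that $\nabla u_X(y)=\sum_i h(x_i-y)$. The derivative $Dh(\xi)=(I-\xi\xi^\top)e^{-\|\xi\|^2/2}$ is invertible when $\|\xi\|\ne1$.

**Sufficiency.** It is enough to treat $N=n+1$. Fix distinct $y_1,\dots,y_n$, and let $G:\mathbb R^{mn}\to\mathbb R^{mn}$ be their record map. At $x_i=y_i$, the quadratic form of its Jacobian is
$$\sum_{i,j}v_j^\top Dh(y_i-y_j)v_i=\mathbb E_{\xi\sim\mathcal N(0,I)}\Big|\sum_i(\xi\cdot v_i)e^{\mathrm i\xi\cdot y_i}\Big|^2.$$
This is positive for $v\ne0$ by (F2). By Sard's theorem and (F1), $G(X)$ is a regular value for almost every $X$. Its fiber is then discrete, hence countable.

For each dataset $X'\neq X$ in that fiber, the critical set of $u_X-u_{X'}$ is null. Almost every $y_{n+1}$ avoids all these sets. The set of pairs $(X,Y)$ where uniqueness fails is the projection of a $\sigma$-compact set, so it is measurable. Fubini's theorem shows that it is null.

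**Necessity.** First let $N=n$. Choose parallel vectors $\xi,\xi'$ with $0<\|\xi\|<1<\|\xi'\|$ and $h(\xi)=h(\xi')$. Put $y_j=Rz_j$ for distinct points $z_j$. As $R\to\infty$, the map
$$(\xi_1,\dots,\xi_n)\mapsto G_Y(\{y_i+\xi_i\}_i)$$
converges to $(h(\xi_j))_j$ in $C^1$ on compact sets.

For large $R$, the value $(h(\xi),\dots,h(\xi))$ therefore has nondegenerate preimages near $(\xi,\dots,\xi)$ and near $(\xi',\dots,\xi')$. These give different datasets. By the implicit function theorem, uniqueness fails on a nonempty open set of pairs $(X,Y)$.

For $N<n$, use this construction with $N$ points and append the same arbitrary $n-N$ points to both datasets. ∎

## Appendix B: Proof of Theorem 2

**(a)** By invariance of domain, a continuous map from a nonempty open subset of $\mathbb R^D$ to $\mathbb R^{D'}$ is not injective when $D'<D$. We apply this on products of disjoint balls, where different tuples are different multisets. Applied to $G_Y$, it settles the case $N<n$.

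Now let $q=\lfloor\sqrt{n/2}\rfloor$ and $N<q\lfloor m/2\rfloor$. Split each point as $y=(y',y'')\in\mathbb R^{\lfloor m/2\rfloor}\times\mathbb R^{\lceil m/2\rceil}$. The same principle gives $q$-point datasets $A\ne A'$ in the first factor such that $\psi_1=u_A-u_{A'}$ vanishes at every $y_j'$. It also gives $B\ne B'$ in the second factor such that $\psi_2=u_B-u_{B'}$ vanishes at every $y_j''$. Form the multiset unions
$$X=(A\times B)\uplus(A'\times B'),\qquad X'=(A\times B')\uplus(A'\times B).$$
The Gaussian kernel factors over coordinates, so
$$u_X(y)-u_{X'}(y)=\psi_1(y')\psi_2(y'').$$
This function is nonzero, so $X\ne X'$. Both factors vanish at every landmark, so the gradient vanishes there too. Each dataset has $2q^2\le n$ points, and we pad both with the same points to reach size $n$.

**(b)** If $X\ne X'$ have the same record, then $u_X-u_{X'}$ is a nonzero signed mixture with at most $2n$ components that is critical at every landmark. Apply Theorem 3 with $t=2n$. ∎

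## Appendix C: Proof of Theorem 3

In this appendix, a *subspace* is a finite-dimensional vector space over $\mathbb Q$, and $\dim$ is its dimension over $\mathbb Q$. For a subspace $U\subset\mathbb R^m$, let $\operatorname{rk}U$ be the dimension of its *real* span. This can be much smaller than $\dim U$.

Let $Z$ be an open Euclidean ball, possibly of dimension zero. Let $\mathcal M$ be the fraction field of the ring of real analytic functions on $Z$. Let $\Omega$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb R$. The differentials of a family in $\mathcal M$ span a space whose dimension is the transcendence degree of that family over $\mathbb R$.

For an analytic function $\phi$, put
$$\omega(\phi)=e^{-\phi}\,\mathrm d(e^\phi)-\mathrm d\phi\in\Omega.$$
The map $\omega$ is $\mathbb Q$-linear and vanishes on constants. Its values lie in the kernel of the $\mathcal M$-linear map $\pi$ that sends $\mathrm df$ to the ordinary gradient of $f$.

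We quote one result. It is established in the proof of Theorem 3 of Ax (1971) and is stated separately as Fact 6.4 of Kirby (2010).

**Lemma 1 (Ax).** *If analytic functions $\phi_1,\dots,\phi_r$ are linearly independent over $\mathbb Q$ modulo constants, then $\omega(\phi_1),\dots,\omega(\phi_r)$ are linearly independent over $\mathcal M$.*

**Lemma 2 (Relations on a critical set).** *Let $u(y)=\sum_i b_ie^{a_i\cdot y-\|y\|^2/2}$, and let $y:Z\to\mathbb R^m$ be analytic with $\nabla u(y)=0$ on $Z$. Put $\phi_i=a_i\cdot y-\|y\|^2/2$ and $w_i=b_ie^{\phi_i}$. Let $\Phi$ be the $\mathbb Q$-span of the $\phi_i$ modulo constants. Then every $\mathbb Q$-linear map $\lambda:\Phi\to\mathbb Q$ satisfies*
$$\sum_i\lambda(\phi_i)w_i=0\quad\text{on }Z.$$

*Proof.* The function $\sum_iw_i=u(y)$ is constant on $Z$. Since $\mathrm d\phi_i=(a_i-y)\cdot\mathrm dy$, we have in $\Omega$
$$0=\sum_i\mathrm dw_i=\sum_iw_i\omega(\phi_i)+\nabla u(y)\cdot\mathrm dy=\sum_iw_i\omega(\phi_i).$$
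Expand the $\phi_i$ in a basis of $\Phi$. Lemma 1 gives the claim for each member of the dual basis, and hence for all $\lambda$. ∎

**Lemma 3 (Separation of exponentials).** *Let $y:Z\to\mathbb R^m$ be analytic, with derivative of rank at least $m-c$ at some point. For a subspace $\Lambda\subset\mathbb R^m$, write $K_\Lambda=\mathbb R(e^{g\cdot y}:g\in\Lambda)\subset\mathcal M$. Given subspaces $\Lambda\subset\Lambda'\subset\mathbb R^m$, there is a subspace $U\subset\Lambda'$ with $\operatorname{rk}U\le c$ and the following property. If $g_1,\dots,g_s\in\Lambda'$ are distinct modulo $\Lambda+U$, then $e^{g_1\cdot y},\dots,e^{g_s\cdot y}$ are linearly independent over $K_\Lambda$.*

*Proof.* Let $T=\{g\in\Lambda':g\cdot y\text{ is constant}\}$ and $c_0=\operatorname{rk}T$. Consider the span in $\Omega$ of the differentials of the coordinates of $y$ and of the functions $e^{g\cdot y}$, $g\in\Lambda'$. Its dimension over $\mathcal M$ is at most $m-c_0+\operatorname{trdeg}(K_{\Lambda'}/\mathbb R)$.

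By Lemma 1, this span contains $\dim(\Lambda'/T)$ independent forms $\omega(g\cdot y)$, all in $\ker\pi$. Its image under $\pi$ has dimension at least $m-c$. Therefore
$$\operatorname{trdeg}(K_{\Lambda'}/\mathbb R)\ge\dim(\Lambda'/T)-(c-c_0).$$
We also have $\operatorname{trdeg}(K_\Lambda/\mathbb R)\le\dim((\Lambda+T)/T)$. Subtracting gives
$$q:=\operatorname{trdeg}(K_{\Lambda'}/K_\Lambda)\ge\dim\big(\Lambda'/(\Lambda+T)\big)-(c-c_0).\tag{3}$$

Choose a transcendence basis $\zeta_1,\dots,\zeta_q$ of $K_{\Lambda'}$ over $K_\Lambda$ among the functions $e^{g\cdot y}$. Give $K_\Lambda(\zeta_1,\dots,\zeta_q)$ the valuation $v$ that assigns to a polynomial its lexicographically least exponent in $\mathbb Z^q$. This valuation is trivial on $K_\Lambda$. Extend it to the algebraic extension $K_{\Lambda'}$, where it takes values in $\mathbb Q^q$.

The map $g\mapsto v(e^{g\cdot y})$ on $\Lambda'$ is additive, hence $\mathbb Q$-linear. It is onto $\mathbb Q^q$ and vanishes on $\Lambda+T$. By (3), its kernel is spanned by $\Lambda+T$ and at most $c-c_0$ further vectors. Let $U$ be spanned by $T$ and those vectors. Then $\operatorname{rk}U\le c$, and the kernel is $\Lambda+U$.

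In a $K_\Lambda$-linear combination of $e^{g_1\cdot y},\dots,e^{g_s\cdot y}$, the nonzero terms thus have distinct valuations. They cannot sum to zero. ∎

*Proof of Theorem 3.* The bound increases with $t$, so it suffices to treat mixtures with exactly $t$ distinct centers and nonzero weights. Write them as in Lemma 2, with $b_i=\beta_ie^{-\|a_i\|^2/2}\ne0$. Suppose that the theorem fails.

**Step 1: An analytic family.** The triples $(a,b,Y)$ with $\nabla u(y_j)=0$ for all $j$ form a real analytic subset of an open set. Such a subset is a countable union of analytic manifolds. Its projection to $Y$ is not null, so by Sard's theorem the projection is a submersion at some point of one of these manifolds.

A local section gives a ball $\mathcal U\subset\mathbb R^{mN}$ and analytic functions $a_i(Y),b_i(Y)$ on $\mathcal U$ whose mixture is critical at every $y_j$. Put
$$w_{ij}(Y)=b_i(Y)\,e^{a_i(Y)\cdot y_j-\|y_j\|^2/2}.$$
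Let $\Gamma$ be the $\mathbb Q$-span of the functions $a_i-a_1:\mathcal U\to\mathbb R^m$, so that $\dim\Gamma<t$. For a subspace $\Lambda\subset\Gamma$, let $\theta_\Lambda$ be the map on $\mathcal U$ that lists $b_1,\dots,b_t$ and the elements of a basis of $\Lambda$.

Consider the following countably many analytic functions on $\mathcal U$:

1. the rational linear combinations of the $w_{ij}$;
2. the minors of matrices whose columns belong to $\Gamma$;
3. the minors of the Jacobians of the maps $\theta_\Lambda$ and $(a,b)$.

By (F1), there is a point $Y^*\in\mathcal U$ at which none of these functions vanishes unless it vanishes identically. By item 2, evaluation at $Y^*$ is injective on $\Gamma$. We use it to regard $\Gamma$ as a subspace of $\mathbb R^m$, which defines $\operatorname{rk}$ on its subspaces. By item 3, the maps $\theta_\Lambda$ and $(a,b)$ have constant rank near $Y^*$.

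Let $\rho(\Lambda)$ be the rank of $\theta_\Lambda$ there. Then $\rho(0)\le t$, and
$$\rho(\Lambda+U)\le\rho(\Lambda)+(m+\Delta)\operatorname{rk}U,\qquad\Delta=\dim(\Lambda+U)-\dim\Lambda.\tag{4}$$
To prove (4), choose $r=\operatorname{rk}U$ elements of $U$ that are linearly independent over $\mathbb R$ at $Y^*$. By item 2, every element of $U$ is a combination of them with analytic coefficients near $Y^*$. Apply this to $\Delta$ elements of $U$ that span $\Lambda+U$ modulo $\Lambda$. Then $\theta_{\Lambda+U}$ is an analytic function of $\theta_\Lambda$, the $rm$ coordinates of the chosen elements, and $r\Delta$ coefficients.

**Step 2: A chain of subspaces.** Say that indices $i,i'$ lie in the same *$\Lambda$-class* if $a_i-a_{i'}\in\Lambda$. Let $\kappa(\Lambda)$ be the number of classes. Set $\tau=2\sqrt t$ and $\Lambda_{-1}=0$.

At level $\ell=0,1,\dots$, start from $\Lambda=\Lambda_{\ell-1}$. Call a subspace $U\subset\Gamma$ *admissible* if $\operatorname{rk}U<2^{\ell+1}$, and proceed as follows.

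- While some admissible $U$ has $\kappa(\Lambda)-\kappa(\Lambda+U)>\tau$, add it to $\Lambda$.
- Then, if some admissible $U$ has $\dim(\Gamma/(\Lambda+U))\le(\ell+1)\tau$, add it and stop, setting $L=\ell$ and $\Lambda_L=\Gamma$.
- Otherwise set $\Lambda_\ell=\Lambda$ and go to the next level.

The procedure stops because $\Gamma$ itself is eventually admissible. By construction, whenever $0\le\ell<L$ and $\operatorname{rk}U<2^{\ell+1}$,
$$\kappa(\Lambda_\ell)-\kappa(\Lambda_\ell+U)\le\tau,\tag{5}$$
$$\dim\big(\Gamma/(\Lambda_\ell+U)\big)>(\ell+1)\tau.\tag{6}$$

Put $\theta_\ell=\theta_{\Lambda_\ell}$ for $\ell<L$ and $\theta_L=(a,b)$. Let $\rho_\ell$ be the rank of $\theta_\ell$ at $Y^*$. Suppose that addition number $s$ occurs at level $\ell_s$ and increases the dimension by $\Delta_s$. There are at most $t/\tau+1$ additions in total, and $\sum_s\Delta_s\le t$.

After the last addition, all centers are determined by $\Lambda$, the vector $a_1$, and at most $(L+1)\tau$ further vectors. Hence (4) gives
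$$\rho_\ell\le t+\sum_{s:\,\ell_s\le\ell}2^{\ell_s+1}(m+\Delta_s)+\mathbf 1_{\{\ell=L\}}\,m\big(1+(L+1)\tau\big).$$
Since $2^{-L}(L+1)\le1$, summing yields
$$\sum_{\ell=0}^L2^{-\ell}\rho_\ell\le2t+4\Big(m\Big(\frac t\tau+1\Big)+t\Big)+m(1+\tau)=6t+4m\sqrt t+5m<N.\tag{7}$$

**Step 3: A landmark that can move at every level.** Let $Z_\ell$ be a small coordinate ball around $Y^*$ in the level set of $\theta_\ell$. It is an analytic manifold of codimension $\rho_\ell$. On it, all the $b_i$ and all elements of $\Lambda_\ell$ are constant.

Let $m-c_{j\ell}$ be the rank at $Y^*$ of the map $y_j:Z_\ell\to\mathbb R^m$. The tangent space of $Z_\ell$ lies in the product of its $N$ projections, so $\sum_jc_{j\ell}\le\rho_\ell$. By (7), some $j$ satisfies $\sum_\ell2^{-\ell}c_{j\ell}<1$. Thus
$$c_{j\ell}<2^\ell\qquad(0\le\ell\le L).\tag{8}$$
Fix this $j$, and write $y=y_j$ and $w_i=w_{ij}$.

If $L=0$, then the mixture is fixed on $Z_0$ while $y$ covers an open set of its critical points. This contradicts (F2), so $L\ge1$.

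For a set $B$ of indices, put $W_B=\sum_{i\in B}w_i$. Call $B$ *vanishing* if $W_B(Y^*)=0$. By item 1, this is equivalent to $W_B=0$ on all of $\mathcal U$.

For each $0\le\ell\le L$, apply Lemma 3 on $Z_\ell$ to $\Lambda_{\ell-1}\subset\Lambda_\ell$. By (8), we obtain $U_\ell\subset\Lambda_\ell$ with $\operatorname{rk}U_\ell<2^\ell$. It has the following property.

> **(I)** Take non-vanishing $\Lambda_{\ell-1}$-classes that lie in one $\Lambda_\ell$-class and in pairwise different $(\Lambda_{\ell-1}+U_\ell)$-classes. Their sums $W_B$ are linearly independent over $\mathbb R$ as functions on $Z_\ell$.

Indeed, fix $i_0$ in the $\Lambda_\ell$-class and an index $i_B$ in each class $B$. Then
$$W_B=e^{a_{i_0}\cdot y-\|y\|^2/2}\cdot e^{(a_{i_B}-a_{i_0})\cdot y}\cdot\sum_{i\in B}b_ie^{(a_i-a_{i_B})\cdot y}.$$
The first factor is common to all $B$. On $Z_\ell$, the last factor is a nonzero element of $K_{\Lambda_{\ell-1}}$. The middle factors are independent over that field by Lemma 3, which proves (I).

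**Step 4: Many classes vanish.** Let $\nu_\ell$ be the number of vanishing $\Lambda_\ell$-classes. Work on $Z_L$, where the mixture is fixed, and write $\Lambda=\Lambda_{L-1}$.

With $\Phi$ as in Lemma 2, the map $g\mapsto g\cdot y$ sends $\Gamma$ into $\Phi$. Its kernel $T$ is orthogonal to the image of the derivative of $y$, so $\operatorname{rk}T\le c_{jL}<2^L$. Let $\Phi_\Lambda$ be the image of $\Lambda$. By (6),
$$\dim(\Phi/\Phi_\Lambda)\ge\dim\big(\Gamma/(\Lambda+T)\big)>L\tau.$$
If a functional $\lambda$ vanishes on $\Phi_\Lambda$, then $\lambda(\phi_i)$ is constant on each $\Lambda$-class. Moreover, these values determine $\lambda$. Lemma 2 therefore gives more than $L\tau$ independent linear relations among the $\kappa(\Lambda)$ class sums. So these sums span a real vector space of dimension less than $\kappa(\Lambda)-L\tau$.

Now select one $\Lambda$-class from each $(\Lambda+U_L)$-class, choosing a non-vanishing one whenever possible. By (5), at most $\tau$ classes are left out. Hence at least $\kappa(\Lambda)-\nu_{L-1}-\tau$ selected classes are non-vanishing. There is only one $\Gamma$-class, so their sums are independent by (I). Comparing the two counts gives
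$$\nu_{L-1}>(L-1)\tau.\tag{9}$$

**Step 5: Descent.** Let $1\le\ell\le L-1$. By (5), at most $\tau$ of the $\Lambda_\ell$-classes contain two $\Lambda_{\ell-1}$-classes that merge when $U_\ell$ is added.

Let $C$ be any other vanishing $\Lambda_\ell$-class. Summing over its $\Lambda_{\ell-1}$-classes gives $\sum_{B\subset C}W_B=W_C=0$ on $Z_\ell$. By (I), every such $B$ is vanishing. Therefore
$$\nu_{\ell-1}\ge\nu_\ell-\tau.$$
Together with (9), this gives $\nu_0>0$.

Finally, $\operatorname{rk}U_0<1$ means that $U_0=0$. The $\Lambda_{-1}$-classes are singletons, and none of them vanishes, since $w_i\ne0$. By (I) at level $0$, the terms within each $\Lambda_0$-class are linearly independent. So no $\Lambda_0$-class vanishes, which contradicts $\nu_0>0$. ∎

## Appendix D: Proof of Theorem 4

Let $M=(S-1)n_y$, so that $M\le n_p<M+n_y$. If $S=1$, the positive claim follows from Theorem 1. Otherwise select $M$ points $x_1,\dots,x_M$ held by other clients.

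List the columns of $Y^0,\dots,Y^{S-1}$ in order as $y_1,\dots,y_{M+n_y}$. By (1) and (2), for $j\le M$,
$$y_{j+n_y}=y_j+\eta V_j,\qquad V_j=\sum_{i=1}^M\alpha_ih(x_i-y_j)+E_j.$$
Here the $\alpha_i$ are positive constants. The remainder $E_j$ is a fixed linear combination of terms $h(z-y_j)$, where $z$ is an unselected data point or another landmark of the same round.

Let $D$ be the Jacobian determinant of $(x_1,\dots,x_M)\mapsto(Y^1,\dots,Y^{S-1})$. It is analytic in $\eta$, the data, and $Y^0$. Let $J=(\partial V_j/\partial x_i)_{j,i\le M}$, with the landmarks held fixed in the differentiation. A variation of the selected points that leaves every landmark unchanged to first order lies in $\ker J$. Hence $D\ne0$ whenever $J$ is invertible.

We construct one run with $J$ invertible. Choose distinct points $z_0,z_1,\dots,z_{M+n_y}$. Prescribe $y_j=Rz_j$, place all unselected data at $Rz_0$, and set $x_i=y_i+\xi_i$ and $\eta=R^2$. As $R\to\infty$, the map
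$$(\xi_1,\dots,\xi_M)\mapsto\Big(V_j-\frac{y_{j+n_y}-y_j}{\eta}\Big)_{j\le M}$$
converges in $C^1$ on compact sets to $(\alpha_jh(\xi_j))_j$. The limit has a nondegenerate zero at the origin, so the map has a nondegenerate zero for large $R$. At that zero, the algorithm follows the prescribed landmarks and $J$ is invertible.

Fix these data and this $Y^0$. Then $D$ is a nonzero analytic function of $\eta$, so it has at most countably many zeros. For every other $\eta$, the analytic map
$$(X_1,\dots,X_P,Y^0)\mapsto(X_p,Y^0,\dots,Y^{S-1})$$
is a submersion somewhere. By (F1), it pulls the exceptional set of Theorem 1 back to a null set. Since $Sn_y\ge n_p+1$, this proves the positive claim.

For the negative claim, fix $\eta$, $Y^0$, and the other clients' data. With fewer than $n_p/n_y$ rounds, the uploads of client $p$ form an analytic function of $X_p$ with fewer than $mn_p$ coordinates. Its rank is locally constant at almost every $X_p$, so the fiber through such a point has positive dimension. Datasets in one fiber produce the same uploads and hence, by (2), the same broadcasts. ∎
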